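\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\title{\LARGE \bf A Simple Proof of Convergence for Computationally Efficient Sampled Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A.}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits equilibrium learning by players who estimate their utilities from samples. Computationally Efficient Sampled Fictitious Play (CESFP), due to Swenson, Kar and Xavier, uses one sample per round. Its empirical distributions converge almost surely to the set of Nash equilibria in potential games, two-player zero-sum games, and generic $2\times m$ games. The known proof rests on the convergence theorem for generalized weakened fictitious play, and through it on the theory of chain transitive sets of differential inclusions and on a geometric analysis of $2\times m$ games. We give a short proof of the full result from textbook facts alone. The main new ingredient is an explicit Lyapunov function for $2\times m$ games, whose derivative is twice the regret of the two-action player. With it, one elementary argument covers all three classes of games.
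\end{abstract}

\section{Introduction}

In Fictitious Play (FP) \cite{Brown}, each player repeatedly best responds to the empirical distributions of her opponents' actions. The expected utilities involved are costly to compute when there are many players. Sampled FP \cite{Lambert} replaces them with averages over a growing number of fresh samples. Swenson, Kar and Xavier \cite{SKX} showed that one sample per round is enough if the samples are averaged recursively. Their main theorem says that the resulting algorithm, Computationally Efficient Sampled FP (CESFP), converges almost surely (a.s.) to the set of Nash equilibria in potential games, two-player zero-sum games, and generic $2\times m$ games.

The proof in \cite{SKX} has two parts. The first shows that the estimation error vanishes, using an almost-supermartingale convergence theorem and Toeplitz's lemma. The second is a citation of Leslie and Collins \cite[Corollary 5]{LC}, and most of the difficulty lies there. That result builds on the theory of Bena\"im, Hofbauer and Sorin \cite{BHS}, by which the limit set of the process is internally chain transitive for the best-response differential inclusion. Such sets must then be identified in each class of games. For $2\times m$ games this depends on Berger's geometric analysis of the orbits \cite{Berger}.

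The contribution of this paper is a direct proof of both parts. The first part becomes a single deterministic recursion (Lemma \ref{lem_track}). For the second, we exhibit in each class of games a function that increases at a rate given by the players' regrets, and show that it cannot oscillate along the process. No convergence theorem for FP or for stochastic approximation is assumed, and neither chain transitivity nor the geometry of orbits is used.

Several ingredients come from earlier work. The potential was used as a Lyapunov function for FP by Monderer and Shapley \cite{MS}. The passage to continuous time, the Lyapunov function for zero-sum games, and the envelope argument that differentiates it go back to Brown \cite{Brown}, Hofbauer \cite{Hofbauer} and Harris \cite{Harris}; see also \cite{HS}. Our last step is an elementary version of the Lyapunov criterion in \cite[Proposition 3.27]{BHS}, and the use of Sard's theorem for potential games also follows \cite{BHS}. Absorbing a convergent noise series into the iterate, as in Lemma \ref{lem_track}, is a standard device in stochastic approximation.

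Among related works, \cite{SKXL} extends robustness against vanishing best-response errors to a broad family of FP-type algorithms, again through differential inclusions. Liang, Mohammadi and Zhang \cite{LMZ} recently gave a second geometric proof of Berger's theorem, under stronger assumptions on the crossings of the column payoffs. Our Lyapunov function for $2\times m$ games depends on only two scalar quantities, in keeping with Berger's reduction to the plane, but we know of no earlier use of the function itself.

Section \ref{sec_prelims} fixes notation. Section \ref{sec_FP} describes FP in continuous time and the three classes of games. Section \ref{sec_CESFP} recalls CESFP and proves the theorem, and Section \ref{sec_conclusions} concludes. Three short lemmas are proved in the appendix.

\section{Preliminaries}
\label{sec_prelims}

Let $\Gamma$ be a finite game with players $N=\{1,\ldots,n\}$. We identify the actions of player $i$ with the set $A_i=\{e_1,\ldots,e_{m_i}\}$ of unit vectors in $\mathbb{R}^{m_i}$. Her mixed strategies form the convex hull $\Delta_i$ of $A_i$, and $\Delta^n:=\prod_i\Delta_i$. The coordinate of $p_i\in\mathbb{R}^{m_i}$ corresponding to $\alpha\in A_i$ is written $p_i^\alpha$.

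The utility of player $i$ is written $U_i(p_i,p_{-i})$, with her own strategy first. We extend it multilinearly to all of $\prod_j\mathbb{R}^{m_j}$, so that its arguments need not be probability vectors. The \emph{regret} of player $i$ at $p\in\Delta^n$ is
\begin{equation}
\label{eq_regret}
R_i(p):=\max_{\beta\in\Delta_i}U_i(\beta-p_i,\,p_{-i}).
\end{equation}
It is nonnegative and Lipschitz in $p$. The maximizers in \eqref{eq_regret} form the best-response set $BR_i(p_{-i})$. The set of Nash equilibria is $NE:=\{p\in\Delta^n:R_i(p)=0,~\forall i\}$, and $d(p,NE)$ is the Euclidean distance from $p$ to this set.

Besides the fundamental theorem of calculus for Lipschitz functions, we use three textbook facts.
\begin{itemize}
\item A martingale that is bounded in $L^2$ converges a.s.
\item (Arzel\`a--Ascoli.) A sequence of maps $\mathbb{R}\to\Delta^n$ with a common Lipschitz constant has a subsequence that converges locally uniformly to a Lipschitz map.
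\item (Sard.) The critical values of a $C^\infty$ function $\mathbb{R}^k\to\mathbb{R}$ form a set of Lebesgue measure zero. We need this only for polynomials.
\end{itemize}

\subsection{Repeated Play}

Let $a(t)\in\prod_iA_i$ be the joint action in round $t=1,2,\ldots$, and let $q(t):=\frac1t\sum_{k=1}^ta(k)$ be the empirical distribution. We interpolate $q$ on a logarithmic time scale by setting
\begin{equation}
\label{eq_w}
w(s):=e^{-s}\int_0^{e^s}a(\lceil\tau\rceil)\,d\tau\in\Delta^n,\qquad s\in\mathbb{R}.
\end{equation}
Then $w(\log t)=q(t)$, and $w(s)+\dot w(s)=a(\lceil e^s\rceil)$ whenever $e^s$ is not an integer. In particular, $w$ is Lipschitz.

\section{Fictitious Play}
\label{sec_FP}

\subsection{Best-Response Paths}

Classical FP requires $a_i(t+1)\in BR_i(q_{-i}(t))$. Its continuous-time counterpart is a \emph{best-response path}, by which we mean a Lipschitz map $p:\mathbb{R}\to\Delta^n$ such that, for every $i$ and almost every (a.e.) $s$,
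\begin{equation}
\label{eq_path}
b_i(s):=p_i(s)+\dot p_i(s)\in BR_i(p_{-i}(s)).
\end{equation}
Note that such a path is defined for all negative times as well. Along a path we abbreviate $R_i(p(s))$ to $R_i$. By \eqref{eq_regret} and \eqref{eq_path},
\begin{equation}
\label{eq_R}
R_i=U_i(\dot p_i,p_{-i})\quad\mbox{a.e.}
\end{equation}

\subsection{Classes of Games}

The game $\Gamma$ is a \emph{potential game} if there is a multilinear function $\Phi$ with $U_i(\beta-\beta',p_{-i})=\Phi(\beta-\beta',p_{-i})$ for all $i$, all $\beta,\beta'\in\Delta_i$ and all $p\in\Delta^n$. (Here $\Phi$ is the multilinear extension of the usual potential on joint actions.) It is \emph{zero-sum} if $n=2$ and $U_1(p_1,p_2)+U_2(p_2,p_1)=0$ identically.

It is a \emph{$2\times m$ game} if $n=2$, $m_1=2$ and $m_2=m$. In this case we write $p_1=(x,1-x)$. We need only the following consequence of genericity, and we call any $2\times m$ game that satisfies it \emph{generic}.

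\begin{assumption}
\label{a_generic}
There is a finite set $K$, with $\{0,1\}\subset K\subset[0,1]$, such that for every $x\in[0,1]\setminus K$ player $2$ has a unique best response $\beta(x)$ to $(x,1-x)$, and
\[
D(x):=U_1(e_1-e_2,\,\beta(x))\neq0.
\]
\end{assumption}

Distinct affine functions of $x$ agree at no more than one point. Hence \textbf{A.\ref{a_generic}} can fail only if some column leaves player $1$ exactly indifferent, or two columns give player $2$ identical payoffs in both rows. It therefore holds on an open dense set of games of full measure. It also holds in every game that is nondegenerate in the usual sense.\footnote{That is, no mixed strategy with support of size $k$ has more than $k$ pure best responses. Then no column leaves player $1$ indifferent. Suppose two columns with identical payoffs for player $2$ were best responses somewhere, and take the largest such $x$. Either $x=1$, or a third column is also a best response at $x$. Both cases contradict nondegeneracy.} Any number of columns may tie at a point of $K$.

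\section{Computationally Efficient Sampled FP}
\label{sec_CESFP}

\subsection{Algorithm Setup}

For each $\alpha\in A_i$, player $i$ keeps an estimate $\widehat U_i(\alpha,t)$ of $U_i(\alpha,q_{-i}(t))$. The estimates are updated with deterministic weights $\rho_t$, on which we make the same assumption as \cite{SKX}.

\begin{assumption}
\label{a_rho}
The weights satisfy $0<\rho_t\leq1$, $\sum_{t\geq1}\rho_t^2<\infty$, and $t\rho_t\to\infty$.
\end{assumption}

\subsection{Computationally Efficient Sampled FP Algorithm}

\noindent\emph{Initialize}\\
(i) The joint action $a(1)$ is arbitrary, and $\widehat U_i(\alpha,0)=0$ for all $i$ and $\alpha\in A_i$.

\noindent\emph{Iterate} ($t\geq1$)\\
(ii) Let $\mathcal{F}_{t-1}$ be the $\sigma$-algebra generated by the history so far. A test action $a^*(t)$ is drawn whose law given $\mathcal{F}_{t-1}$ is the product of $q_1(t),\ldots,q_n(t)$. For all $i$ and $\alpha\in A_i$,
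\begin{equation}
\label{eq_estimate}
\widehat U_i(\alpha,t)=(1-\rho_t)\widehat U_i(\alpha,t-1)+\rho_tU_i(\alpha,a^*_{-i}(t)).
\end{equation}
(iii) Player $i$ plays $a_i(t+1)\in\arg\max_{\alpha\in A_i}\widehat U_i(\alpha,t)$, with ties broken arbitrarily. This determines $q(t+1)$.

\subsection{Discussion}

The estimates are asymptotically exact (Lemma \ref{lem_track}), so late stretches of $w$ are close to best-response paths (Lemma \ref{lem_path}). What is needed, then, is a function $V$ that increases along these paths. We use the following ones.
\begin{center}
\begin{tabular}{l|c|c}
Class of games & $V$ & $\dot V$\\ \hline
potential & $\Phi$ & $\sum_iR_i$\\
zero-sum & $-R_1-R_2$ & $R_1+R_2$\\
generic $2\times m$ & $\int_0^xD(y)\,dy-R_1$ & $2R_1$
\end{tabular}
\end{center}
To motivate the last line, think of $x$ as the position of a damped particle. The advantage $D(x)$ of the first row acts as a force, and the regret $R_1$ plays the role of kinetic energy. Then $-V$ is the total energy, which the damping dissipates.

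\subsection{Main Result}

\begin{theorem}[Theorem 2 in \cite{SKX}]
\label{thm_main}
Suppose that $\Gamma$ is a potential game, a zero-sum game, or a generic $2\times m$ game. Under \textbf{A.\ref{a_rho}}, every CESFP process satisfies $d(q(t),NE)\to0$ a.s.
\end{theorem}

\begin{proof}
We first find a continuous function $V:\Delta^n\to\mathbb{R}$ with three properties:
\begin{enumerate}
\item[(a)] $V$ is nondecreasing along every best-response path $p$;
\item[(b)] if $V(p(s))$ is constant for $s\leq0$ along such a path, then $p(0)\in NE$;
\item[(c)] $V(NE)$ has empty interior.
\end{enumerate}
In each case $V$ is Lipschitz, so (a) follows once $\dot V\geq0$ a.e.

\emph{Potential games.} Take $V=\Phi$. By \eqref{eq_R}, $\dot V=\sum_i\Phi(\dot p_i,p_{-i})=\sum_iR_i$ a.e. Since the regrets are continuous and nonnegative, this gives (a) and (b). At an equilibrium $p$, each player is indifferent among the actions she uses. So $p$ is a critical point of $\Phi$ restricted to the affine hull of the smallest face of $\Delta^n$ containing $p$. There are finitely many faces, and a vertex contributes a single value, so Sard's theorem gives (c).

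\emph{Zero-sum games.} In any two-player game, Lemma \ref{lem_regret} (see appendix) gives
\begin{equation}
\label{eq_Rdot}
\dot R_i+R_i=U_i(\dot p_i,\dot p_{-i})\quad\mbox{a.e.}
\end{equation}
Take $V=-R_1-R_2$. Summing \eqref{eq_Rdot} over $i$ yields $\dot V=R_1+R_2$, and hence (a) and (b). Property (c) holds because $V$ vanishes on $NE$.

\emph{Generic $2\times m$ games.} A unique best response remains so under small changes of $x$. Thus $D$ is a nonzero constant on each interval of $[0,1]\setminus K$, and $P(x):=\int_0^xD(y)\,dy$ is piecewise linear with finite level sets. Take $V(p)=P(x)-R_1(p)$.

Along a best-response path we have $\dot p_1=\dot x\,(e_1-e_2)$, and we claim that $\frac{d}{ds}P(x)=U_1(\dot p_1,b_2)$ a.e. Where $x\notin K$, we have $b_2=\beta(x)$, and both sides equal $\dot xD(x)$. Where $\dot x=0$, both sides vanish, since $P$ is Lipschitz. The times at which $x\in K$ and $\dot x\neq0$ are isolated from one another, hence countable. This proves the claim. Now $b_2=p_2+\dot p_2$, so \eqref{eq_R} and \eqref{eq_Rdot} give
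\[
\frac{d}{ds}P(x)=U_1(\dot p_1,p_2)+U_1(\dot p_1,\dot p_2)=2R_1+\dot R_1 .
\]
That is, $\dot V=2R_1$ a.e., which proves (a).

Suppose $V$ is constant for $s\leq0$. On this half-line $R_1=0$, so $P(x)$ is constant. The continuous function $x$ then takes finitely many values, so it too is constant. Now \eqref{eq_Rdot} reads $\dot R_2+R_2=0$, whence $R_2(p(0))=e^sR_2(p(s))$ for all $s\leq0$. Letting $s\to-\infty$ gives $R_2(p(0))=0$, which proves (b).

At an equilibrium with $x\notin K$, player $2$ would play $\beta(x)$, and player $1$ would use both rows although $D(x)\neq0$. This is impossible, so $V(NE)\subset P(K)$, which proves (c).

\emph{Convergence.} By Lemmas \ref{lem_track} and \ref{lem_path} (see appendix), almost every outcome has the following property: each sequence $s_k\to\infty$ has a subsequence along which $w(s_k+\cdot)$ converges locally uniformly to a best-response path. Fix such an outcome. We show that the bounded continuous function $v(s):=V(w(s))$ has a limit as $s\to\infty$.

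If it does not, use (c) to choose $\liminf v<c<c'<\limsup v$ with $c\notin V(NE)$. Take $s_k'\to\infty$ with $v(s_k')=c'$, and let $s_k$ be the first time after $s_k'$ at which $v=c$. Then $v\geq c$ on $[s_k',s_k]$. Along a subsequence, $w(s_k+\cdot)$ converges to a best-response path $p$ with $V(p(0))=c$, and $s_k-s_k'\to\ell\in[0,\infty]$. If $\ell<\infty$, then $V(p(-\ell))=c'>c$, contrary to (a). If $\ell=\infty$, then $V(p(s))\geq c$ for all $s\leq0$, and (a) forces equality. By (b), $p(0)\in NE$, contrary to $c\notin V(NE)$. So $v$ has a limit.

Finally, let $q^*=\lim_kq(t_k)$, with $t_k\to\infty$, be any limit point of the empirical distributions. A subsequence of $w(\log t_k+\cdot)$ converges to a best-response path $p$ with $p(0)=q^*$. Since $v$ has a limit, $V$ is constant along $p$, and (b) gives $q^*\in NE$. As $\Delta^n$ is compact, $d(q(t),NE)\to0$.
\end{proof}

\section{Conclusions}
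\label{sec_conclusions}

We have derived the convergence of CESFP from a scalar recursion, a compactness argument, and three explicit Lyapunov functions. Randomness and the update rule \eqref{eq_estimate} enter only through Lemma \ref{lem_track}. The rest of the proof therefore applies whenever players maximize asymptotically exact estimates of $U_i(\cdot,q_{-i}(t))$. With exact estimates, it gives a short proof that classical FP converges in generic $2\times m$ games under arbitrary tie-breaking. The compactness step yields no rate of convergence, and it would be interesting to extract one from the identity $\dot V=2R_1$.

\section*{Appendix}

\begin{lemma}
\label{lem_track}
Under \textbf{A.\ref{a_rho}}, a CESFP process a.s. satisfies
\begin{equation}
\label{eq_track}
\widehat U_i(\alpha,t)-U_i(\alpha,q_{-i}(t))\to0\quad\mbox{for all }i\in N,~\alpha\in A_i.
\end{equation}
\end{lemma}

\begin{proof}
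Fix $i$ and $\alpha$. Put $\mu_t:=U_i(\alpha,q_{-i}(t))$ and $\xi_t:=U_i(\alpha,a^*_{-i}(t))-\mu_t$. The $\xi_t$ are uniformly bounded martingale differences with respect to $(\mathcal{F}_t)$, and $\sum\rho_t^2<\infty$. So $\sum\rho_t\xi_t$ converges a.s. Fix an outcome for which it does, and let $r_t:=\sum_{k>t}\rho_k\xi_k$, so that $r_t\to0$. By \eqref{eq_estimate}, the sequence $z_t:=\widehat U_i(\alpha,t)-\mu_t+r_t$ satisfies
\[
z_t=(1-\rho_t)z_{t-1}+\big[\rho_tr_{t-1}+(1-\rho_t)(\mu_{t-1}-\mu_t)\big],\qquad t\geq2.
\]
Since $q(t)-q(t-1)=O(1/t)$, we have $\mu_{t-1}-\mu_t=O(1/t)=o(\rho_t)$. So the bracket is $o(\rho_t)$. Given $\epsilon>0$, it follows that $|z_t|-\epsilon\leq(1-\rho_t)(|z_{t-1}|-\epsilon)$ and $\rho_t\geq1/t$ for all $t$ beyond some $T$. Iterating gives $|z_t|-\epsilon\leq|z_T|\prod_{k=T+1}^t(1-1/k)=|z_T|\,T/t$. Thus $z_t\to0$, and \eqref{eq_track} follows.
\end{proof}

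\begin{lemma}
\label{lem_path}
Fix an outcome for which \eqref{eq_track} holds. Every sequence $s_k\to\infty$ has a subsequence along which $w(s_k+\cdot)$ converges locally uniformly to a best-response path.
\end{lemma}

\begin{proof}
By Arzel\`a--Ascoli, we may assume that $w(s_k+\cdot)$ converges locally uniformly to a Lipschitz map $p:\mathbb{R}\to\Delta^n$. We verify \eqref{eq_path} at any $s$ where $p$ is differentiable. For $\alpha\in A_i$, the functions $f_k(\sigma):=e^\sigma w_i^\alpha(s_k+\sigma)$ are nondecreasing by \eqref{eq_w}. So is their limit $f(\sigma):=e^\sigma p_i^\alpha(\sigma)$, and therefore $b_i^\alpha(s)=e^{-s}\dot f(s)\geq0$. The coordinates of $\dot p_i(s)$ sum to zero, so $b_i(s)\in\Delta_i$.

It remains to show that $b_i^\alpha(s)=0$ if some action $\alpha'$ does strictly better than $\alpha$ against $p_{-i}(s)$. In that case there are $\delta>0$ and a bounded open interval $I\ni s$ on which $U_i(\alpha'-\alpha,p_{-i}(\sigma))\geq\delta$. Write $t=\lceil e^{s_k+\sigma}\rceil$. As $k\to\infty$, we have $q(t-1)=w(\log(t-1))\to p(\sigma)$ uniformly in $\sigma\in I$. By \eqref{eq_track}, once $k$ is large, $\widehat U_i(\alpha',t-1)>\widehat U_i(\alpha,t-1)$ for all $\sigma\in I$. Hence $\alpha$ is played in none of these rounds $t$, and $f_k$ is constant on $I$ by \eqref{eq_w}. So $f$ is constant on $I$, and $b_i^\alpha(s)=0$.
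\end{proof}

\begin{lemma}
\label{lem_regret}
In a two-player game, every best-response path satisfies \eqref{eq_Rdot}.
\end{lemma}

\begin{proof}
For a.e. $s$, both $p$ and $R_i\circ p$ are differentiable at $s$ and \eqref{eq_path} holds. Fix such an $s$. By \eqref{eq_regret},
\[
R_i(p(\sigma))\geq U_i\big(b_i(s)-p_i(\sigma),\,p_{-i}(\sigma)\big)\quad\mbox{for all }\sigma,
\]
with equality at $\sigma=s$. The two sides therefore have the same derivative at $s$. By bilinearity and \eqref{eq_R},
\[
\dot R_i=-U_i(\dot p_i,p_{-i})+U_i(\dot p_i,\dot p_{-i})=-R_i+U_i(\dot p_i,\dot p_{-i}).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Brown}
G.~W. Brown, ``Iterative solution of games by fictitious play,'' in \emph{Activity Analysis of Production and Allocation}, T.~C. Koopmans, Ed. New York: Wiley, 1951, pp. 374--376.

\bibitem{Lambert}
T.~J. Lambert, M.~A. Epelman, and R.~L. Smith, ``A fictitious play approach to large-scale optimization,'' \emph{Operations Research}, vol.~53, no.~3, pp. 477--489, 2005.

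\bibitem{SKX}
B.~Swenson, S.~Kar, and J.~Xavier, ``A computationally efficient implementation of fictitious play for large-scale games,'' arXiv:1506.04320, 2015.

\bibitem{LC}
D.~S. Leslie and E.~J. Collins, ``Generalised weakened fictitious play,'' \emph{Games and Economic Behavior}, vol.~56, no.~2, pp. 285--298, 2006.

\bibitem{BHS}
M.~Bena\"im, J.~Hofbauer, and S.~Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM Journal on Control and Optimization}, vol.~44, no.~1, pp. 328--348, 2005.

\bibitem{Berger}
U.~Berger, ``Fictitious play in $2\times n$ games,'' \emph{Journal of Economic Theory}, vol.~120, no.~2, pp. 139--154, 2005.

\bibitem{MS}
D.~Monderer and L.~S. Shapley, ``Fictitious play property for games with identical interests,'' \emph{Journal of Economic Theory}, vol.~68, no.~1, pp. 258--265, 1996.

\bibitem{Hofbauer}
J.~Hofbauer, ``Stability for the best response dynamics,'' preprint, University of Vienna, 1995.

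\bibitem{Harris}
C.~Harris, ``On the rate of convergence of continuous-time fictitious play,'' \emph{Games and Economic Behavior}, vol.~22, no.~2, pp. 238--259, 1998.

\bibitem{HS}
J.~Hofbauer and S.~Sorin, ``Best response dynamics for continuous zero-sum games,'' \emph{Discrete and Continuous Dynamical Systems B}, vol.~6, no.~1, pp. 215--224, 2006.

\bibitem{SKXL}
B.~Swenson, S.~Kar, J.~Xavier, and D.~S. Leslie, ``Robustness properties in fictitious-play-type algorithms,'' arXiv:1609.08830, 2016.

\bibitem{LMZ}
H.~Liang, S.~Mohammadi, and K.~Zhang, ``Fictitious play when agents are not expected-utility maximizers: A geometric analysis in $2$-action games,'' arXiv:2611.17286, 2026.

\end{thebibliography}

\end{document}
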